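# Information Games without Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kai's information games each player has a hidden grade, fixes his sequence of actions in advance, and learns about the other grades from the states. We consider $n\ge3$ players, stationary independent states and independent mixed strategies. Each player is paid the information he gets less the information he gives away. For every such $n$ we construct a game with finitely many grades, action set $[0,1]$, and normally distributed states with continuous means, which has no $\varepsilon$-equilibrium with respect to the ultimate information when $\varepsilon$ is small. In a second game of the same kind, the amount that a cooperative group of $n-1$ players can guarantee at time $t$ does not converge. We also prove that neither phenomenon can occur when the action sets are finite.

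## 1. Introduction.

Kai [5] introduced games whose subject is information on the players' powers. Each player is given a grade at random and chooses all his actions before the play. The actions and the grades govern a sequence of states, which everybody observes. Using results of Rényi [8], Kai gave conditions under which a player, or a group that pools its knowledge, obtains the full information on another grade. For two players he also took the difference of the two amounts of information as a payoff. He found optimal strategies, among those not depending on the grade, in a model with independent normal states and an interval of actions. His $n$-person theory has no corresponding result.

We ask how far such a result can go. With $n$ players we sum Kai's payoff over the opponents, and we look only for approximate equilibria in mixed strategies. For a cooperative group facing one outsider we ask whether the amount it can guarantee settles down in time. We keep to stationary independent states and to $n\ge3$. Both answers are positive for finite action sets, whatever the densities. Both are negative in general for an interval of actions, even for normal states with unit variances and continuous means.

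When players can react to observed actions, Yin [14] proves that $\varepsilon$-equilibria exist for finite action sets and all bounded Borel payoffs. Kai's strategies cannot react. Without reaction there are classical games with no value, such as that of Sion and Wolfe [11] and the game of leaving last in Shmaya [9, Example 2.2]. Their payoffs compare two numbers or two times. Our payoffs are continuous functions of finitely many cumulative sums, and are unchanged when the times are permuted. The three-person Bayesian game of Simon and Tomkowicz [10], which has no $\varepsilon$-equilibrium, uses a continuum of dependent types, whereas our grades are finite and independent.

Vigeral [13] and Ziliotto [15] obtained oscillating values for average payoffs, by means of a state which the players move back and forth. Here the hidden parameter never moves and information only accumulates. The guarantee of a group without a common random device is the team-maxmin value of von Stengel and Koller [12]. Brice et al. [1] study it for finite reachability games.

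In section 2 we define the games and prove the positive results (Theorem 1). In section 3 we show that normal states can imitate a large class of payoffs. We then construct the game without $\varepsilon$-equilibria (Theorem 2) and the game with an oscillating guarantee (Theorem 3).

## 2. Information games with finitely many actions.

### 2.1. Definition.

The players are P-1, …, P-$n$, with $n\ge3$. Their grades $\theta_1,\dots,\theta_n$ are independent and have a common distribution, with positive weights, on $G=\{g_1,\dots,g_m\}$. We write $p_{\mathbf i}$ for the probability of a profile $\mathbf i$ of grades. The feasible actions in grade $g_i$ form a set $A_i$. A pure strategy, called a grand strategy in [5], is a sequence in $A=A_1\times\dots\times A_m$. At each time the player takes the component belonging to his grade.

Given the grades $\mathbf i$ and the action profiles $\mathbf a_1,\mathbf a_2,\dots$, the states $s_0,s_1,\dots$ are independent. The state $s_0$ has a density $\phi_{\mathbf i}$, and $s_\tau$ has a density $f_{\mathbf i}(\cdot\,;\mathbf a_\tau)$. We put $f_{\mathbf i}(\cdot\,;\mathbf a)=0$ if $\mathbf a$ is not feasible for $\mathbf i$.

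As in [5], the posterior of a group $K$ at time $t$ is carried by the profiles $\mathbf j$ that agree with the true one on $K$, and is proportional to

$$p_{\mathbf j}\,\phi_{\mathbf j}(s_0)\prod_{\tau=1}^t f_{\mathbf j}(s_\tau;\mathbf a_\tau). \tag{1}$$

For $l\notin K$, the information $I_K^{(t)}(\theta_l)$ is the entropy $H(\theta_l)$ less the expected entropy of $\theta_l$ under this posterior. We write $I_k$ when $K=\{k\}$, and the superscript $\infty$ denotes the limit in $t$. Logarithms are natural.

We define the payoff of P-$l$, and that of the cooperative group $K=\{1,\dots,n-1\}$, by

$$U_l^{(t)}=\sum_{k\ne l}\{I_l^{(t)}(\theta_k)-I_k^{(t)}(\theta_l)\},\qquad U_K^{(t)}=\sum_{l<n}\{I_K^{(t)}(\theta_n)-I_n^{(t)}(\theta_l)\}. \tag{2}$$

A mixed strategy is a Borel probability on the pure strategies. The players randomize independently, and payoffs are extended by expectation. A profile $\mu=(\mu_1,\dots,\mu_n)$ is an *$\varepsilon$-equilibrium at time $t$* if no player P-$l$ can raise $U_l^{(t)}$ by more than $\varepsilon$ by changing $\mu_l$. The *guarantee* of the group is

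$$v^{(t)}=\sup_{\mu_1,\dots,\mu_{n-1}}\ \inf_{\mu_n}\ U_K^{(t)}(\mu),\qquad 1\le t\le\infty .$$

### 2.2. Equilibria and guarantees when the action sets are finite.

In this subsection $A$ is finite, with $r$ elements. We call an element $c$ of $A^n$ a cell. Given pure strategies, let $Y_c^{(t)}$ be the number of times up to $t$ at which they form the cell $c$. The *table* $Y^{(t)}$ lies in the compact space $\{0,1,\dots,\infty\}^{A^n}$. Put $U=(U_1,\dots,U_n,U_K)$, and use the maximum norm for this vector.

**Lemma 1.** *There is a continuous function $\Psi$ of the table such that $U^{(t)}=\Psi(Y^{(t)})$ for all pure strategies and all $t\le\infty$.*

*Proof.* Fix the true grades $\mathbf i$. For each cell $c$ take an infinite sample from the corresponding density, independently for different cells, and use its $k$-th term at the $k$-th visit to $c$. Let $\ell_{\mathbf j,c}(k)$ be the product of the ratios $f_{\mathbf j}/f_{\mathbf i}$ over the first $k$ terms. This is a nonnegative supermartingale, so it has a finite limit $\ell_{\mathbf j,c}(\infty)$ almost surely.

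The weights (1) are proportional to $p_{\mathbf j}(\phi_{\mathbf j}/\phi_{\mathbf i})(s_0)\prod_c\ell_{\mathbf j,c}(Y_c)$, and the term $\mathbf j=\mathbf i$ equals $p_{\mathbf i}>0$. Hence each posterior entropy is almost surely continuous in $Y$. It is bounded by $\log m$, so its expectation is continuous. Averaging over $\mathbf i$ gives the lemma. ∎

The next lemma prolongs any long play without creating new opportunities. The separation of frequent from exceptional actions in its proof goes back to Mertens and Zamir [7].

**Lemma 2.** *For every $\varepsilon>0$ there is $T_0$ with the following property. For every finite $T\ge T_0$ and every profile $\mu$ there is a profile $\tilde\mu$ such that, for all $T\le t\le\infty$:*

(a) $\|U^{(t)}(\tilde\mu)-U^{(T)}(\mu)\|\le\varepsilon$;

(b) *for every $l$ and every pure strategy $y$ of* P-$l$ *there is a mixed strategy $y'$ with*
$$\|U^{(t)}(y,\tilde\mu_{-l})-U^{(T)}(y',\mu_{-l})\|\le\varepsilon .$$

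*Proof.* Call two tables equivalent if $\min(Y_c,k)=\min(Y'_c,k)$ for all $c$. By Lemma 1 we can fix $k$ so that $\Psi$ differs by at most $\varepsilon/2$ on equivalent tables. Fix $\alpha>0$ with $16\alpha\max\|\Psi\|\le\varepsilon$. It suffices to couple the tables to be compared so that they are equivalent with probability at least $1-4\alpha$.

Put $\beta_0=1/r$ and take an integer $R\ge nr/\alpha$. For $j=0,\dots,R-1$ choose $q_j$ so that a binomial variable with parameters $q_j$ and $\beta_j^n$ is less than $k$ with probability at most $\alpha/r^n$. Then choose $0<\beta_{j+1}<\beta_j$ with $nr^2q_j\beta_{j+1}\le\alpha$. Below, $h$ is a large integer, and $o(1)$ refers to $h\to\infty$, uniformly in $\mu,T,t,y$.

Let $\xi_{l,a}(\tau)$ be the indicator that P-$l$ uses $a\in A$ at time $\tau$ under $\mu$. Colour each pair of distinct times by the list of integers $\lfloor hE[\xi_{l,a}(\tau)\xi_{l,a}(\tau')]\rfloor$. By Ramsey's theorem, if $T\ge T_0(h)$ there is a set $\Omega\subset\{1,\dots,T\}$ of $h$ times all of whose pairs have the same colour. On these pairs the expectations are within $1/h$ of constants $b_{l,a}$.

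Let $\pi_l$ be the empirical distribution of the choices of P-$l$ on $\Omega$, and let $\pi$ be that of the cells. Since the players are independent, each of
$$E\,\pi(c)^2,\qquad E\Big[\pi(c)\prod_l\pi_l(c_l)\Big],\qquad E\prod_l\pi_l(c_l)^2$$
equals $\prod_l b_{l,c_l}+O(1/h)$. Therefore

$$E\sum_c\Big|\pi(c)-\prod_l\pi_l(c_l)\Big|=o(1). \tag{3}$$

There are $nr$ numbers $\pi_l(a)$. So we can fix $j<R$ such that, with probability at least $1-\alpha$, none of them lies in $[\beta_{j+1},\beta_j)$. Let $\pi'_l$ be $\pi_l$ conditioned on the nonempty set $\{a:\pi_l(a)\ge\beta_j\}$. The strategy $\tilde\mu_l$ follows $\mu_l$ up to $T$ and then draws independently from $\pi'_l$. It uses only the player's own randomization.

(a) A cell visited after $T$ satisfies $\prod_l\pi_l(c_l)\ge\beta_j^n$. By (3), with probability $1-o(1)$ all such cells have already been visited at least $h\beta_j^n/2\ge k$ times. Then $Y^{(t)}$ and $Y^{(T)}$ are equivalent.

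(b) Let $Y$ now refer to the play of $y$ against $\tilde\mu_{-l}$. For each $a\in A$ take the first $q_j$ times in $(T,t]$ at which $y$ uses $a$, or all of them if there are fewer. These times form a set $D$ with $|D|\le rq_j$. Let $Y^D$ be their table.

Given the first $T$ choices, every combination of the opponents which can occur after $T$ has probability at least $\beta_j^n$ at each later time. By the choice of $q_j$, with probability at least $1-\alpha$ every cell visited in $(T,t]\setminus D$ is visited at least $k$ times in $D$. Then $Y^{(t)}$ is equivalent to $Y^{(T)}+Y^D$.

Define $y'$ by drawing independent uniform times $\tau_d\in\Omega$, $d\in D$, and successively replacing $y_{\tau_d}$ by $y_d$. Condition on the opponents' first $T$ choices. Their combinations at the times $\tau_d$ are independent draws from the marginal of $\pi$. Those at the times $d$ are independent draws from $\prod_{l'\ne l}\pi'_{l'}$. By (3) and the choice of $j$, the two samples can be coupled to coincide except with overall probability
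$$\alpha+rq_j\,(nr\beta_{j+1}+o(1))\le2\alpha+o(1).$$

Fewer than $r^n(k+rq_j)$ times up to $T$ belong to cells with $Y_c^{(T)}<k+rq_j$. So with probability $1-o(1)$ the $\tau_d$ are distinct and avoid these times. If also the samples coincide, the table of $y'$ at time $T$ is $Y^{(T)}+Y^D$ less at most $rq_j$ entries, taken from cells with at least $k+rq_j$ entries. It is then equivalent to $Y^{(T)}+Y^D$.

The total probability of failure is at most $3\alpha+o(1)$, and we take $h$ large. ∎

**Theorem 1.** *Suppose that the states are stationary and independent and that the action sets are finite.*

(i) *For every $\varepsilon>0$ there are a finite $T$ and a profile which is an $\varepsilon$-equilibrium at every time $t$ with $T\le t\le\infty$.*

(ii) *The limit of $v^{(t)}$ exists and is at most $v^{(\infty)}$.*

*Proof.* Apply Lemma 2 to a Nash equilibrium $\mu$ of the finite game ending at $T$. For every deviation $y$,
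$$U_l^{(t)}(y,\tilde\mu_{-l})\le U_l^{(T)}(y',\mu_{-l})+\varepsilon\le U_l^{(T)}(\mu)+\varepsilon\le U_l^{(t)}(\tilde\mu)+2\varepsilon .$$
This proves (i). Next apply Lemma 2(b), with $l=n$, to a profile in which the group guarantees $v^{(T)}$. We get $v^{(t)}\ge v^{(T)}-\varepsilon$ for $T_0\le T\le t\le\infty$, which implies (ii). ∎

## 3. Information games with normally distributed states.

### 3.1. Definition and reduction to cumulative games.

A *Gaussian information game* is a game of 2.1 of the following form. The grade $\theta_l=(\theta_{l1},\dots,\theta_{lr})$ is uniform on $\{-1,1\}^r$, and every $A_i$ is $[0,1]$. The states lie in $\mathbb R^{nr}$, and $s_0$ is standard normal. The state $s_\tau$ is normal with identity covariance, and its coordinate $(l,k)$ has mean
$$\theta_{lk}\sqrt{\gamma_{lk}(\mathbf a_\tau)},$$
where the $\gamma_{lk}$ are continuous nonnegative functions on $[0,1]^n$.

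The posterior (1) factorizes over the signs $\theta_{lk}$. If $s=\sum_{\tau\le t}\gamma_{lk}(\mathbf a_\tau)$, the expected information on $\theta_{lk}$ is, for either value of this sign,
$$J(s)=\log2-E\log\big(1+e^{-2s-2\sqrt s\,Z}\big),\qquad Z\sim N(0,1).$$
Being a mutual information, $J$ is nonnegative. The inequalities $\log(1+e^{-y})\ge\log2-y/2$ and $\log(1+x)\le\sqrt x$ give

$$0\le J(s)\le s,\qquad 0\le\log2-J(s)\le e^{-s/2}. \tag{4}$$

Thus $J$ is continuous on $[0,\infty]$. Any group not containing P-$l$ gets the information $L_l=\sum_kJ\big(\sum_{\tau\le t}\gamma_{lk}(\mathbf a_\tau)\big)$ on $\theta_l$, and the payoffs (2) are the expectations of

$$U_l=\sum_{k=1}^nL_k-nL_l,\qquad U_K=-U_n. \tag{5}$$

These depend only on the actions taken. Since the grades are independent, we may identify a mixed strategy with the distribution of the player's sequence of actions.

A *cumulative game* consists of compact metric action sets $X_1,\dots,X_n$, a continuous map $w:\prod_lX_l\to[0,\infty)^d$, and a continuous map $\Phi:[0,\infty]^d\to\mathbb R^n$ with $\sum_l\Phi_l=0$ and $\Phi(0)=0$. The players independently choose random sequences of actions. The payoff at time $t\le\infty$ is $\Phi(W)$, where $W=\sum_{\tau\le t}w(\mathbf a_\tau)$. The group $K$ receives $-\Phi_n$. Equilibria and guarantees are defined as before.

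The next proof uses the duality argument familiar from Cybenko [2] and from Wiener's Tauberian theorem.

**Lemma 3.** *For every cumulative game with all $X_l=[0,1]$ and every $\varepsilon>0$, there are a Gaussian information game and $\kappa>0$ such that $|\kappa U_l^{(t)}-\Phi_l(W)|\le\varepsilon$ for all $l$, all sequences of actions and all $t\le\infty$.*

*Proof.* Let $\mathcal V_d$ be the closed linear span in $C([0,\infty]^d)$ of the functions $J(\lambda\cdot W)$, $\lambda\in[0,\infty)^d$, where $0\cdot\infty=0$. We show that it contains every continuous function vanishing at $0$.

Let a finite signed measure $\nu$ on $[0,\infty]$ annihilate $\mathcal V_1$. Letting $\lambda\downarrow0$ gives $\nu(\{\infty\})=0$. Let $\nu'$ be the image under $-\log$ of the restriction of $\nu$ to $(0,\infty)$, and put $\psi(y)=J(2e^y)-J(e^y)$. Then $\psi*\nu'=0$. By (4), $\psi$ is not identically zero and decays exponentially at both ends. Its Fourier transform is therefore analytic, with isolated zeros. The continuous transform of $\nu'$ must then vanish everywhere, so $\nu$ is concentrated at $0$.

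By the Hahn–Banach theorem $1-e^{-s}\in\mathcal V_1$, and hence $1-e^{-\lambda\cdot W}\in\mathcal V_d$. The Stone–Weierstrass theorem gives the claim.

We can therefore choose finitely many vectors $\lambda_j$, integers $c_{lj}$ and $\kappa>0$ such that
$$\Big|\kappa\sum_jc_{lj}J(\lambda_j\cdot W)+\frac{\Phi_l(W)}n\Big|\le\frac\varepsilon{2n}\qquad\text{for all } l,\ W.$$
Take an integer $c>\max|c_{lj}|$. For each $j$ give P-$l$ exactly $c+c_{lj}$ signs with $\gamma=\lambda_j\cdot w$. Add signs with $\gamma=0$ until all players have equally many. The terms containing $c$ cancel in (5), and $\sum_l\Phi_l=0$ gives the assertion. ∎

**Lemma 4.** *Let $\Gamma$ be a cumulative game whose action sets are compact subsets of $[0,1]$, and let $\varepsilon>0$. There is a cumulative game $\Gamma'$ with action sets $[0,1]$ such that, at every time $t\le\infty$:*

(i) *if $\Gamma'$ has an $\varepsilon$-equilibrium, then $\Gamma$ has a $5\varepsilon$-equilibrium;*

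(ii) *the guarantees of the group in $\Gamma$ and $\Gamma'$ differ by at most $2\varepsilon$.*

*Proof.* Extend $w$ to a continuous nonnegative map on $[0,1]^n$, and let $\omega$ be its modulus of continuity. Add the cumulative coordinates $T_l=\sum_{\tau\le t}\omega(\operatorname{dist}(a_{l\tau},X_l))$. By *rounding* we mean replacing each action by the least nearest point of $X_l$.

Since $\Phi$ is uniformly continuous in the variables $e^{-W_1},\dots,e^{-W_d}$, there is $\sigma>0$ such that rounding changes $\Phi$ by at most $\varepsilon$ whenever all $T_l\le\sigma$. Take $b\ge\max(\varepsilon,\max\|\Phi\|)$ and $\Lambda=6nb^2/\varepsilon$. In $\Gamma'$ the players receive $\Phi$, and in addition P-$l$ pays a fine $\Lambda\min(1,T_l/\sigma)$. The fine goes to P-$n$ if $l<n$, and to P-1 if $l=n$. If a profile satisfies

$$\Pr(T_l>\sigma)\le3b/\Lambda\quad\text{for all } l, \tag{6}$$

then rounding changes $E\Phi$ by at most $\varepsilon+2b\cdot3nb/\Lambda=2\varepsilon$.

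(i) A player who switches to a sequence in $X_l$ saves his fine, keeps the fines he receives, and loses at most $2b$ in $\Phi_l$. Hence an $\varepsilon$-equilibrium satisfies (6), and such a switch raises $E\Phi_l$ by at most $\varepsilon$. Condition (6) still holds after the switch. So the rounded profile is a $5\varepsilon$-equilibrium of $\Gamma$.

(ii) Let the group use strategies of $\Gamma$. A reply with $T_n\le\sigma$ gives it at most $\varepsilon$ less than the rounded reply, and any other reply gives it at least $\Lambda-b\ge b$. Conversely, let the group use any strategies of $\Gamma'$, and let P-$n$ reply within $X_n$. If (6) fails, the group gets less than $-b$. If (6) holds, it gets at most $2\varepsilon$ more than with its rounded strategies. ∎

### 3.2. Probes and an essential lemma.

We build two cumulative games for three players. Put $\eta=10^{-4}$. Choose positive integers $N_1<N_2<\cdots$ growing so fast that, with $M_0=0$ and $M_u=N_1+\dots+N_u$,

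$$2\sum_{u\ge1}M_{u-1}/N_u\le\eta^2. \tag{7}$$

P-1 *owns* the odd indices $u\ge1$, and P-2 the even indices $u\ge2$. An action of either player contains a bit $x_u\in\{0,1\}$ for each index he owns. We write $x_u(\tau)$ for the bit played at time $\tau$. We also put $x_0(\tau)=*$, a symbol different from $0$ and $1$.

The remaining components of the actions are *probes*. A probe has a countable set $Q$ of questions. Each question $q$ has a positive integer size $N(q)$, and there are finitely many questions of each size. At time $\tau$ the holder of the probe chooses $q_\tau$ in the one-point compactification $Q\cup\{\infty\}$, where $\infty$ means silence and $N(\infty)=\infty$. His choices up to time $t$ define a measure on pairs (time, question):
$$\nu=(2-s)^+\sum_{\tau\le t}\frac{\delta_{(\tau,q_\tau)}}{N(q_\tau)},\qquad s=\sum_{\tau\le t}\frac1{N(q_\tau)}.$$
Here $\nu=0$ if $s\ge2$. We use three facts.

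**P1.** The total mass $|\nu|$ is at most $1$. There is at most one atom at each time, and an atom with question $q$ has mass at most $2/N(q)$.

**P2.** Silence gives $\nu=0$. Asking $q$ at exactly $N(q)$ times, and nothing else, gives the uniform distribution on those times. Consequently, if $\int\varphi\,d\nu\le c$ for all choices of the probe, then for each $q$ fewer than $N(q)$ times satisfy $\varphi(\tau,q)>c$.

**P3.** Suppose that each question yields a *reading* in a fixed finite set, determined by the question and finitely many bits played at that time. Then the mass which $\nu$ gives to each reading is a continuous function of finitely many cumulative sums of continuous weights.

To see P3, let $w_\rho(\mathbf a)=1/N(q)$ if the reading is $\rho$, and $w_\rho(\mathbf a)=0$ otherwise. This is locally constant where $q\ne\infty$ and tends to $0$ as $q\to\infty$, so it is continuous. The mass in question is $W_\rho(2-\sum_{\rho'}W_{\rho'})^+$, understood as $0$ when the sum is at least $2$.

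All payoffs below are polynomials without constant term in such masses, so they define cumulative games. The action sets are finite products of Cantor sets and convergent sequences. They are therefore homeomorphic to compact subsets of $[0,1]$.

In both games P-3 holds, for each $l=1,2$, two probes $\nu_l,\nu'_l$. Their questions are the indices $u$ owned by P-$l$, with size $N_u$. Writing $[\,\cdot\,]$ for an indicator, we put

$$C_l=\iint[x_u(\tau)\ne x_v(\tau')]\Big(\frac18-[x_{u-1}(\tau)\ne x_{v-1}(\tau')]\Big)\,d\nu_l(\tau,u)\,d\nu'_l(\tau',v). \tag{8}$$

This will be a fine for changing a bit in the course of time. A finite reading cannot tell whether $u=v$, so the other player's preceding bits serve as evidence of it. The comparison of random bits to test equality is borrowed from communication complexity [6]. Here the random bits must themselves be kept constant in time, and this is done by induction.

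**Lemma 5.** *Fix $t\le\infty$ and mixed strategies of* P-1 *and* P-2 *such that $EC_1\le\eta$ and $EC_2\le\eta$ for all choices of the probes. Then there are sets of times $\emptyset=\Delta_0\subset\Delta_1\subset\cdots$ with $|\Delta_u|\le M_u$ and*
$$\Pr(x_u(\tau)\ne x_u(\tau'))\le32\eta\qquad\text{for all times }\tau,\tau'\le t\text{ outside }\Delta_u .$$

*Proof.* Denote the probability by $d_u(\tau,\tau')$. It satisfies the triangle inequality, and $d_0=0$. Suppose that $\Delta_{u-1}$ has been constructed. If fewer than $N_u$ times lie outside it, let $\Delta_u$ contain all times.

Otherwise let $O,O'$ be sets of $N_u$ times outside $\Delta_{u-1}$. The sequences $x_u$ and $x_{u-1}$ are independent. Asking $u$ on $O$ and on $O'$ shows that the average of $d_u(\frac18-d_{u-1})$ over $O\times O'$ is at most $\eta$. There $d_{u-1}\le32\eta\le\frac1{16}$, so the average of $d_u$ is at most $16\eta$.

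Fix $O'$. It follows that fewer than $N_u$ times outside $\Delta_{u-1}$ have average distance greater than $16\eta$ from $O'$. Add them to $\Delta_{u-1}$ to form $\Delta_u$, and apply the triangle inequality. ∎

### 3.3. A game without approximate equilibria.

**Example 1.** P-2 holds a probe $\nu_0$ whose questions are the odd indices $u$, with size $N_{u+1}$. Put
$$B=\int\Big(x_u(\tau)-\frac38\Big)d\nu_0(\tau,u),\qquad z_0(\tau)=1-|\nu_0|,\qquad z_u(\tau)=x_u(\tau)\quad(u\ge1).$$
For each $l=1,2$, P-3 holds two probes besides those in (8). The first asks pairs $(u,v)$ of distinct indices owned by P-$l$, with size $u+v$. The second asks pairs $(u,b)$, where $u$ is owned by P-$l$ and $b\in\{0,\frac12\}$, with size $N_u$. Integrating against these two probes respectively, put
$$S_l=\int\big(x_u(\tau)-[x_u(\tau)\ne x_v(\tau)]\big),\qquad R_l=\int\big(b-x_u(\tau)\big)\Big(z_{u-1}(\tau)-\frac14\Big).$$
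With $F_l=C_l+S_l+\eta R_l$, the payoffs are
$$\Phi_1=-F_1,\qquad\Phi_2=B-F_2,\qquad\Phi_3=F_1+F_2-B .$$

The fines $R_l$ form an infinite chain of threshold gates enforced by incentives, in the spirit of Daskalakis, Goldberg and Papadimitriou [3]. The chain is switched on when P-2 does not use his probe, and he wants to use it when the chain is on.

**Proposition 1.** *Example 1 has no $\eta^2$-equilibrium at $t=\infty$.*

*Proof.* Suppose that it has one.

*Step 1. The fines are small.* Fix the equilibrium strategies of P-1 and P-2. Let $C_l^*,S_l^*,R_l^*$ be the suprema of $EC_l,ES_l,ER_l$ over the choices of P-3. They are nonnegative by P2. Put $F_l^*=C_l^*+S_l^*+\eta R_l^*$.

The probes of P-3 are chosen separately and do not affect $B$. Hence in the equilibrium $EF_l\ge F_l^*-\eta^2$ for each $l$. Now let P-$l$ replace his bits by any others, with P-2 keeping $\nu_0$, and let $F'_l$ be the resulting fine. His payoff changes only through his fine, so

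$$F_l^*\le EF'_l+2\eta^2. \tag{9}$$

If all his new bits are $0$, then $C_l=S_l=0$ and $R_l\le\frac38$. So $F_l^*\le\frac38\eta+2\eta^2\le\eta$. In particular $C_l^*\le\eta$ and $S_l^*\le\eta$, and Lemma 5 provides sets $\Delta_u$.

*Step 2. Different indices can be distinguished.* Choose times $\tau_k\to\infty$ along which $Ex_u(\tau_k)$ converges for every $u\ge1$, and call the limit $e_u$. Put $e_0=1-E|\nu_0|$. By Lemma 5,

$$|Ez_u(\tau)-e_u|\le32\eta\qquad(u\ge0,\ \tau\notin\Delta_u). \tag{10}$$

Let $u\ne v$ have the same owner. Since $S_l^*\le\eta$, P2 gives $\Pr(x_u(\tau_k)\ne x_v(\tau_k))\ge Ex_u(\tau_k)-\eta$ for large $k$. Using Lemma 5 twice, we obtain

$$\Pr(x_u(\tau)\ne x_v(\tau'))\ge e_u-65\eta\qquad(\tau\notin\Delta_u,\ \tau'\notin\Delta_v). \tag{11}$$

*Step 3. The fines are much smaller.* Call $u\ge1$ *active* if $e_{u-1}>\frac14$. Let P-$l$ deviate as follows. For each of his active indices he draws an independent fair bit and plays it at all times. His other bits are always $0$.

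Fix any choices of P-3. In the probes for $C_l$ and $R_l$, call an atom with time $\tau$ and index $u$ *exceptional* if $\tau\in\Delta_{u-1}$. By P1 and (7), the exceptional atoms of each probe have mass at most $\eta^2$.

The expected integrand of $S_l$ is $\frac12-\frac12=0$ if $u$ is active, and is at most $0$ otherwise. Thus $ES_l\le0$.

The expected integrand of $C_l$ is
$$\Pr(x_u\ne x_v)\Big(\frac18-\Pr\big(x_{u-1}(\tau)\ne x_{v-1}(\tau')\big)\Big).$$
The first factor vanishes unless $u\ne v$ and one of the indices, say $u$, is active. In that case the second factor is negative if neither atom is exceptional. Indeed, if $u=1$ or $v=1$, exactly one of the two symbols is $*$. Otherwise (11) bounds the probability below by $\frac14-65\eta>\frac18$. The expected integrand never exceeds $\frac18$, so $EC_l\le\eta^2/4$.

For $R_l$, the definition of the deviation gives $(b-Ex_u)(e_{u-1}-\frac14)\le0$ and $|b-Ex_u|\le\frac12$ for both values of $b$. By (10) the expected integrand is at most $16\eta$ on atoms which are not exceptional. So $ER_l\le16\eta+\eta^2$.

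Now (9) yields $F_l^*\le\eta^2/4+\eta(16\eta+\eta^2)+2\eta^2\le19\eta^2$, and therefore $R_l^*\le19\eta$.

*Step 4. The gates work.* We return to the equilibrium strategies, under which $x_u$ and $z_{u-1}$ are independent. Apply P2 to $R_l$ and pass to the limit along $\tau_k$. For all $u\ge1$ and $b\in\{0,\frac12\}$ we get $(b-e_u)(e_{u-1}-\frac14)\le19\eta$. Since $304\eta<\frac1{16}$, it follows that

$$e_{u-1}\ge\tfrac5{16}\ \Rightarrow\ e_u\ge\tfrac7{16},\qquad\qquad e_{u-1}\le\tfrac18\ \Rightarrow\ e_u\le\tfrac18 . \tag{12}$$

*Step 5. The probe of* P-2. Let $\bar e$ be the supremum of $e_u$ over odd $u$. P-2 can change $\nu_0$ without changing $F_2$. He may keep silent, or ask an odd $u$ at $N_{u+1}$ late times of the sequence $\tau_k$. Hence
$$EB\ge\max(0,\bar e-\tfrac38)-\eta^2 .$$
On the other hand, $\nu_0$ is independent of the odd bits, and its atoms with $\tau\in\Delta_u$ have mass at most $\eta^2$ by (7). So (10) gives $EB\le(\bar e-\frac38)E|\nu_0|+32\eta+\eta^2$. Together these give

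$$\max(0,\bar e-\tfrac38)\le(\bar e-\tfrac38)(1-e_0)+33\eta . \tag{13}$$

If $\bar e\le\frac5{16}$, then (13) gives $1-e_0\le528\eta<\frac18$. By (12), $e_1\ge\frac7{16}$, a contradiction.

If $\bar e>\frac5{16}$, then two applications of (12) give $\bar e\ge\frac7{16}$. Now (13) gives $e_0\le528\eta<\frac18$. By (12), $e_u\le\frac18$ for every $u$, again a contradiction. ∎

**Theorem 2.** *For every $n\ge3$ there are an $n$-person Gaussian information game and $\varepsilon>0$ such that no profile of mixed strategies is an $\varepsilon$-equilibrium at $t=\infty$.*

*Proof.* In Example 1 rename P-3 as P-$n$, and add $n-3$ players with a single action and payoff $0$. By Proposition 1 and Lemma 4 there is a cumulative game with action sets $[0,1]$ and no $\eta^2/5$-equilibrium at $t=\infty$. Apply Lemma 3 to it with error $\eta^2/20$. An $\eta^2/(10\kappa)$-equilibrium of the resulting information game would be an $\eta^2/5$-equilibrium of the cumulative game. ∎

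### 3.4. Cooperation with an oscillating guarantee.

**Example 2.** P-2 holds a probe asking the indices $u\equiv1\pmod4$, with size $N_{u+1}$. Besides the probes in (8), P-3 holds one asking the indices $u\equiv3\pmod4$, with size $N_{u+1}$, and one asking all $u\ge2$, with size $N_u$. Integrating against these three probes respectively, put
$$B_2=\int(1-8x_u(\tau)),\qquad B_3=\int(1-2x_u(\tau)),\qquad D=\int x_u(\tau)\Big(\frac14-x_{u-1}(\tau)\Big).$$
The group $\{1,2\}$ receives
$$V=\eta(B_2-B_3)-C_1-C_2-D,$$
and $\Phi=(V/2,V/2,-V)$.

**Proposition 2.** *In Example 2:*

(i) $v^{(t)}\ge\eta(1-\eta^2)$ *if $t=N_{k+1}$ with $k\equiv1\pmod4$;*

(ii) $v^{(t)}\le\eta/2$ *if $t=N_{k+1}$ with $k\equiv3\pmod4$, or if $t=\infty$.*

*Proof.* Let $t=N_{k+1}$. In the probes for $B_2$ and $B_3$, the atoms with $u>k$ have mass at most $2N_{k+1}/N_{k+2}\le\eta^2$. For $t=\infty$ we put $k=\infty$, and there are no such atoms.

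(i) Let all bits be constant in time. Let them be independent and fair for $u<k$, and $0$ for $u\ge k$. P-2 asks $k$ at every time, so $B_2=1$.

In (8) the first factor vanishes unless $u\ne v$ and $\min(u,v)<k$. In that case the preceding symbols differ with probability at least $\frac12$, independently of the first factor. Hence $EC_l\le0$. The expected integrand of $D$ is $-\frac18$ for $2\le u<k$ and $0$ for $u\ge k$, so $ED\le0$. That of $B_3$ is $0$ for $u<k$, so $EB_3\le\eta^2$. This proves (i).

(ii) Suppose that the group has strategies with $EV>\eta/2$ against every reply. P-3 may keep silent, or use only the probes of one term of $V$. Since $B_2\le1$, it follows that $EB_2>\frac12$ and that, for all choices of the probes,

$$EC_l\le\eta,\qquad ED\le\eta,\qquad EB_3<\tfrac12 . \tag{14}$$

Take the sets $\Delta_u$ of Lemma 5. The probe of P-2 is independent of the bits it reads, and its atoms with $u>k$ or $\tau\in\Delta_u$ have mass at most $2\eta^2$. Since $EB_2>\frac12$, there are an index $u<k$ with $u\equiv1\pmod4$ and a time outside $\Delta_u$ at which $Ex_u<\frac18$. By Lemma 5, $Ex_u(\tau)\le\frac3{16}$ for all but at most $M_u$ times.

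By (14) and P2, for each $j\ge2$ the inequality
$$Ex_j(\tau)\,\big(\tfrac14-Ex_{j-1}(\tau)\big)\le\eta$$
fails at fewer than $N_j$ times. Using it for $j=u+1$ and then for $j=u+2$, we get $Ex_{u+2}(\tau)\le16\eta$ for all but at most $M_{u+2}$ times.

Since $u+2\le k$, we have $N_{u+3}\le t$. So P-3 can ask $u+2$ at the first $N_{u+3}$ times, and this gives
$$EB_3\ge1-32\eta-2M_{u+2}/N_{u+3}>\tfrac12 ,$$
contrary to (14). ∎

**Theorem 3.** *For every $n\ge3$ there is an $n$-person Gaussian information game in which the guarantee of the group $\{1,\dots,n-1\}$ satisfies*
$$\limsup_{t\to\infty}v^{(t)}>\max\Big(\liminf_{t\to\infty}v^{(t)},\ v^{(\infty)}\Big).$$

*Proof.* Add players to Example 2 as in the proof of Theorem 2. Apply Lemma 4 and then Lemma 3, both with $\varepsilon=\eta/20$. By (5), $\kappa$ times the guarantee in the information game is within $3\eta/20$ of the guarantee in Example 2, at every $t\le\infty$. Proposition 2 gives the result. ∎

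## 4. Notes and remarks.

The game of Theorem 2 has an exact equilibrium at every finite time, by Glicksberg's theorem on continuous games with compact metric strategy sets [4]. By Theorem 1, each restriction of it to finitely many actions has $\varepsilon$-equilibria at $t=\infty$ for all $\varepsilon>0$. Thus the failure needs both infinitely many times and infinitely many actions.

In the posterior (1), actions inform only through the densities and through feasibility. The examples do not exploit this convention. By (5), Theorems 2 and 3 remain true if strategies may not depend on the grade, as in Theorem 5 of [5]. The quantities $I_K^{(t)}$ are then Shannon's conditional mutual informations.

If all the functions $\gamma_{lk}$ are strictly positive, every player obtains the full information and $U^{(\infty)}=0$. Some means must therefore vanish in any such example. In this respect our games differ from the model of Theorem 5 of [5], where the means are fixed and the actions control the variances.

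We have not estimated the number of grades produced by Lemma 3, and the means are only shown to be continuous. We do not know whether Theorems 2 and 3 hold with two grades or with analytic means. Nor do we know whether Theorem 1 holds for $n\ge3$ when the densities depend on time. Strategies that react to the observations are outside the scope of this paper.

## References

[1] Brice, L., Henzinger, T. A., Montaseri, A., Shafiee, A. and Thejaswini, K. S., Randomise alone, reach as a team, arXiv:2603.07094, (2026).

[2] Cybenko, G., Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems, 2, (1989), 303–314.

[3] Daskalakis, C., Goldberg, P. W. and Papadimitriou, C. H., The complexity of computing a Nash equilibrium, SIAM J. Comput., 39, (2009), 195–259.

[4] Glicksberg, I. L., A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc., 3, (1952), 170–174.

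[5] Kai, Y., Information games, Fukuoka Women's University.

[6] Kushilevitz, E. and Nisan, N., Communication complexity, Cambridge University Press, (1997).

[7] Mertens, J.-F. and Zamir, S., On a repeated game without a recursive structure, Internat. J. Game Theory, 5, (1976), 173–182.

[8] Rényi, A., On the amount of information concerning an unknown parameter in a sequence of observations, Publ. Math. Inst. Hungar. Acad. Sci., 9, (1964), 617–624.

[9] Shmaya, E., The determinacy of infinite games with eventual perfect monitoring, Proc. Amer. Math. Soc., 139, (2011), 3665–3678; arXiv:0902.2254.

[10] Simon, R. S. and Tomkowicz, G., A Bayesian game without ε-equilibria, Israel J. Math., 227, (2018), 215–231.

[11] Sion, M. and Wolfe, P., On a game without a value, Contributions to the Theory of Games III, Princeton University Press, (1957), 299–306.

[12] von Stengel, B. and Koller, D., Team-maxmin equilibria, Games Econom. Behav., 21, (1997), 309–321.

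[13] Vigeral, G., A zero-sum stochastic game with compact action sets and no asymptotic value, Dyn. Games Appl., 3, (2013), 172–186.

[14] Yin, Z., Approximate equilibria in multiplayer Blackwell games, arXiv:2612.40161, (2026).

[15] Ziliotto, B., Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$, Ann. Probab., 44, (2016), 1107–1133.
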